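\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bag}{Bag}

\title{Infinite-Label Learning at the Minimax Rate:\\ Data Points, Labels, and Annotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In infinite-label learning, a bilinear classifier is trained on $M$ data points in $\R^d$ and $L$ label vectors in $\R^n$, and is tested on a new data point and a new label. Zhang, Acharyya, Liu and Gong proved a PAC bound of order $\sqrt{d/M+n/L}$, up to logarithms, under a uniform noise assumption. We determine the minimax excess risk up to universal constants. We drop the noise assumption, and we allow only a random subset of the $ML$ pairs, of expected size $N$, to be annotated. At constant confidence the rate is
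\[
\sqrt{A\Big(\frac dM+\frac nL\Big)}+\frac dM+\frac nL+\sqrt{\frac{R_\cH\,nd}{N}}+\frac{nd}{N},
\]
where $R_\cH$ is the best bilinear risk and $A$ is its excess over the Bayes risk. We also obtain the optimal dependence on the confidence. Annotation noise thus has to be paid for in annotations only. In particular, if the Bayes rule is bilinear and all pairs are annotated, the rate is $d/M+n/L$, with no logarithm and no margin condition.
\end{abstract}

\section{Introduction}

A tagging system is often asked about tags that did not occur in its training set. This is feasible when each tag comes with a semantic code, such as a word embedding. Zhang, Acharyya, Liu and Gong~\cite{zhang} formalized the task as \emph{infinite-label learning}. Their training set is a table with $M$ random data points as rows and $L$ random labels as columns. They assume that every entry is flipped with the same probability. Their theorem says that, with probability $1-\delta$, the risk of every bilinear classifier exceeds its training error by at most
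\begin{equation}\label{eq:old}
O\Bigg(\sqrt{\frac{\log\frac1\delta+d\log\frac Md}{M}+\frac{\log\frac M\delta+n\log\frac Ln}{L}}\Bigg).
\end{equation}

Building such a table takes three resources: data points, labels, and the annotations that fill it. \emph{How much of each is needed?} The bound~\eqref{eq:old} calls for roughly $d/\eps^2$ data points, $n/\eps^2$ labels and $nd/\eps^4$ annotations to reach excess risk $\eps$.

We answer the question up to universal constants (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The numbers of rows and columns are governed by how well the bilinear class approximates the Bayes rule. The Bayes risk enters only the number of annotations. For example, if the Bayes rule is bilinear, then $O(d/\eps)$ data points and $O(n/\eps)$ labels suffice at every noise level, and the number of annotations ranges from $nd/\eps$ to $nd/\eps^2$. A single learner achieves this without knowing the noise level or the approximation error. We also give the sharp form of~\eqref{eq:old} itself (Theorem~\ref{thm:uniform}).

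Section~\ref{s:related} reviews earlier results. Section~\ref{s:problem} describes the problem and the learner. The upper and lower bounds are proved in Sections~\ref{s:pac} and~\ref{s:lower}, and Section~\ref{s:concl} lists what remains open.

\section{Related work}\label{s:related}

Uniform laws on product spaces are controlled by the VC dimensions of one-variable slices; see Livni and Mansour~\cite{livni}, Coregliano and Malliaris~\cite{cm}, and Holzman, Moran and Shlimovich~\cite{hms}, who state a square-root bound without logarithms. Theorem~\ref{thm:uniform} adapts this kind of argument to noisy tables, and we claim no new method for it.

The closest fast rate that we know of is due to Papa, Bellet and Cl\'emen\c{c}on~\cite{papa}, building on~\cite{clv}. They discovered that learning the edges of a graph on $k$ sampled vertices has rate $O(\log k/k)$ with no margin condition, and they also studied edge subsampling. Their bound involves the full VC dimension of the class, which is $nd$ here, and a factor larger than one on the approximation error.

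For i.i.d.\ samples, the optimal bound in terms of the best risk in the class is due to Mathiasen, Qian and Zhivotovskiy~\cite{mqz}. They convert a leave-one-out bound to a PAC bound by the forward and reverse martingales of Aden-Ali et al.~\cite{acsz}, and then learn a threshold. Hanneke and Shaeiri~\cite{hs}, in work on robust learning, obtain this rate by bagging empirical risk minimizers and bounding a truncated leave-one-out loss. We take this whole scheme, including the truncation, from these papers. We add three things to it. First, we leave out a row and a column together, at a price that involves only the slice dimensions. Second, we apply the scheme to the unobserved regret against the Bayes rule. Third, we nest two votes with separate truncation levels, which separates the cost of annotations from that of rows and columns. Our lower bounds use Assouad's method in the manner of~\cite[Chapter~14]{dgl}. Table~\ref{tab} compares the rates.

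\begin{table}[t]
\centering\small
\caption{Excess risk over the best bilinear classifier, for a fully annotated table and constant confidence. Here $k=\min(M,L)$ and $A\le R_\cH$.}\label{tab}
\vspace{4pt}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
Zhang et al.~\cite{zhang} & $\sqrt{d\log(M/d)/M+(\log M+n\log(L/n))/L}$\\
Slice-wise uniform laws, as in~\cite{hms} & $\sqrt{d/M+n/L}$\\
\cite{mqz}, run on $k$ independent entries & $\sqrt{R_\cH\,nd/k}+nd/k$\\
\cite{papa}, transposed to this setting & $A+nd\log(k)/k$\\
\hline
This paper (optimal) & $\sqrt{A(d/M+n/L)}+d/M+n/L$\\
\hline
\end{tabular}
\end{table}

\section{Infinite-label learning}\label{s:problem}

\subsection{Problem statement}

A data point $x\in\R^d$ and a label $\lambda\in\R^n$ have a random relevance $y\in\{-1,+1\}$ with conditional mean $\eta(x,\lambda)$. The risk of a classifier $g$ is $R(g)=\Pr(g(x,\lambda)\ne y)$. The reference class is
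\[
\cH=\{\sgn\langle Vx,\lambda\rangle: V\in\R^{n\times d}\},\qquad \sgn 0=+1 .
\]
Homogeneous halfspaces in $\R^q$ have VC dimension $q$. Hence $\cH$ has VC dimension at most $d$ when $\lambda$ is fixed, at most $n$ when $x$ is fixed, and at most $nd$ overall. Our upper bounds use no other property of $\cH$.

We write $[\cdot]$ for the indicator of a statement, $[k]=\{1,\dots,k\}$ for an integer $k$, and $Pf$ for the population mean of $f$. Let $b=\sgn\eta$ be the Bayes rule, and put
\[
w=|\eta|,\qquad \ell_g=w\,[g\ne b],\qquad \cE(g)=P\ell_g=R(g)-R(b).
\]
The two parameters of interest are $R_\cH=\inf_{h\in\cH}R(h)$ and $A=R_\cH-R(b)$.

\subsection{The partially annotated training set}\label{s:model}

We draw $x_1,\dots,x_M$ from $P_X$ and $\lambda_1,\dots,\lambda_L$ from $P_\Lambda$, all independently, and test on $P_X\otimes P_\Lambda$. This is Assumption~I of~\cite{zhang}. Given these points, the $y_{ml}$ are independent with means $\eta(x_m,\lambda_l)$. The function $\eta$ is arbitrary, so their Assumption~II is dropped.

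Each $y_{ml}$ is revealed independently with probability $\rho\in(0,1]$, and $N=\rho ML$. The model of~\cite{zhang} is the case $\rho=1$. We write $\widehat P$ and $\widehat R$ for means and error rates over \emph{all} cells, revealed or not. We make the usual measurability assumptions.

\subsection{An algorithmic solution}\label{s:alg}

A \emph{vote} $v$ is a mixture of classifiers, so it takes values in $[-1,1]$. The fraction of voters that disagree with the Bayes rule is $p_v=(1-bv)/2$. The learner uses two operations.

\paragraph{Bagging.} For an $M\times L$ table let $k=\min(M,L)$ and $T=\{t\in\mathbb Z:k/2<t\le k\}$. Put $M_t=t\lfloor M/k\rfloor$ and $L_t=t\lfloor L/k\rfloor$. Then $|T|\ge k/2$, and $M_t\ge M/4$, $L_t\ge L/4$ for $t\in T$. Given a function $f_{I,J}$ for each subtable, define
\[
\Bag[f]=\frac1{|T|}\sum_{t\in T}\E_{I\subseteq[M_t-1],\,J\subseteq[L_t-1]}\,f_{I,J}.
\]
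Random subsets are always uniform and independent. For a sequence of length $k$ and functions $f_I$, define likewise $\Bag[f]=|T|^{-1}\sum_{t\in T}\E_{I\subseteq[t-1]}f_I$.

\paragraph{Resampling.} Let $S$ be a set of cells of which $k_S$ are revealed. Draw $k_S$ cells of $S$ uniformly with replacement, and map the distinct ones to revealed cells by a uniformly random injection. Call the resulting sequence of annotated pairs a \emph{resample} of $S$. Given the points, all the $y_{ml}$, and $k_S$, the revealed set is a uniform $k_S$-subset of $S$. The injection is therefore a uniform injection into $S$, and the resample is i.i.d.\ uniform on $S$.

\paragraph{The learner.} If $\min(M,L)=1$, output any classifier. Otherwise take two $\lfloor M/2\rfloor\times\lfloor L/2\rfloor$ blocks with no common row or column.
\begin{enumerate}
\item For each subtable $S=I\times J$ of the first block, take a resample. To each of its subsequences assign an empirical risk minimizer in $\cH$, by a fixed rule that ignores order. Bag these minimizers to get a vote $\tilde v_S$. If $k_S=0$, use a fixed member of $\cH$. Let $v_{I,J}$ be the mean of $\tilde v_S$ over the resampling.
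\item Bag the votes $v_{I,J}$ over the first block to get a vote $v$.
\item Let $g_\tau=\sgn(v-\tau)$. Output a classifier $\hat g\in\{g_\tau:\tau\in[-1,1]\}$ with the fewest errors on a resample of the second block.
\end{enumerate}

\section{A PAC-learning analysis}\label{s:pac}

The letters $C,c$ denote positive universal constants that may change from line to line. For $s\ge0$ put
\[
\kappa_s=\frac{d+s}{M}+\frac{n+s}{L},\qquad \omega_s=\frac{nd+s}{N}.
\]

\begin{theorem}\label{thm:upper}
For every distribution as in Section~\ref{s:model} and every $\delta\in(0,1)$, with $s=\log(1/\delta)$, the following holds with probability at least $1-\delta$:
\[
R(\hat g)-R_\cH\le C\Big(\sqrt{A\kappa_s}+\kappa_s+\sqrt{R_\cH\,\omega_s}+\omega_s\Big).
\]
\end{theorem}

So excess risk $\eps$ is reached once
\begin{equation}\label{eq:sizes}
M\ge C\frac{(A+\eps)(d+s)}{\eps^2},\qquad L\ge C\frac{(A+\eps)(n+s)}{\eps^2},\qquad N\ge C\frac{(R_\cH+\eps)(nd+s)}{\eps^2}.
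\end{equation}
Section~\ref{s:lower} shows that each condition is necessary up to its constant. Since $nd+s\le(d+s)(n+s)$, we have
\begin{equation}\label{eq:amgm}
\sqrt{(nd+s)/(ML)}\le\kappa_s/2 .
\end{equation}
For $\rho=1$ the bound therefore reduces to $C(\sqrt{A\kappa_s}+\kappa_s)$. If also $A=0$, it is $C\kappa_s$, the square of~\eqref{eq:old} with the logarithms of $M$ and $L$ removed. The case $A=0$ includes the bilinear logistic model. It also includes a bilinear ground truth whose entries are flipped with any probabilities up to $1/2$, which may depend on $(x,\lambda)$.

\begin{theorem}\label{thm:uniform}
In the same setting, with probability at least $1-\delta$, every $h\in\cH$ satisfies $|R(h)-\widehat R(h)|\le C\sqrt{\kappa_s}$.
\end{theorem}

\subsection{Standard tools}

We say that an inequality holds \emph{at level $s$} if, for each $s\ge0$, it fails with probability at most $Ce^{-s}$. It suffices to prove both theorems at level $s$. Indeed, adding a constant to $s$ changes $\kappa_s$ and $\omega_s$ by constant factors, because $d,n\ge1$.

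\paragraph{(T1)} If $\cF\subseteq\{0,1\}^k$ has VC dimension at most $q\ge1$, the $a_i$ are real, and the $\eps_i$ are independent uniform signs, then
\[
\E\sup_{f\in\cF}\Big|\sum_i\eps_ia_if_i\Big|\le c_0\Big(q\sum_ia_i^2\Big)^{1/2}
\]
for a universal $c_0$. This is Dudley's chaining bound with the VC covering bound~\cite[Sections~2.2 and 2.6]{vw}. Passing to mixtures of $\cF$ does not change the supremum. Note also that $\{[h\ne b]:h\in\cH\}$ has the same VC dimensions as $\cH$.

\paragraph{(T2)} Let $\zeta_t\in[0,1]$ be a finite adapted sequence with conditional means $\mu_t$, and let $0<\theta\le1$. Each of
\[
\sum\zeta_t\le(1+\theta)\sum\mu_t+s/\theta,\qquad \sum\mu_t\le(1+\theta)\sum\zeta_t+2s/\theta
\]
fails with probability at most $e^{-s}$. This follows from Markov's inequality and the conditional bounds $\E e^{\theta\zeta_t}\le e^{(\theta+\theta^2)\mu_t}$ and $\E e^{-\theta\zeta_t}\le e^{-\theta\mu_t/(1+\theta)}$.

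\paragraph{(T3)} Let $\alpha$ and $\beta>0$ be constants. If $X\le\alpha+\beta s$ at level $s$, then every conditional expectation of $X$ is at most $\alpha+2\beta s$ at level $s$. To see this, integrate the tail to get $\E e^{(X-\alpha)/(2\beta)}\le C$, and apply Jensen's and Markov's inequalities. In particular, such bounds survive averaging.

\paragraph{(T4)} The mean $\widehat P$ is the average of the means over all sets of $\min(M,L)$ cells with distinct rows and distinct columns. Each of these is an i.i.d.\ mean~\cite{hoeffding}. By (T2) and (T3), a fixed function $f(x,\lambda,y)\in[0,1]$ thus satisfies $\widehat Pf\le(1+\theta)Pf+C\kappa_s/\theta$ at level $s$.

\subsection{Noise, unseen pairs, and thresholds}

The first lemma says that the noise in the full table is of order $\kappa_s$ rather than $\sqrt{\kappa_s}$.

\begin{lemma}\label{lem:noise}
Fix a class $\cG$ of classifiers of VC dimension at most $nd$, a set $S$ of cells, and a $2$-Lipschitz function $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$. At level $s$,
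\[
W:=\sup_{v}\Big|\sum_S(by-w)\,\phi(p_v)\Big|\le C\,ML\,\kappa_s ,
\]
where $v$ ranges over the votes on $\cG$.
\end{lemma}

\begin{proof}
Given the points, the variables $by-w$ are independent, centered, and bounded by $2$ in absolute value. Symmetrization, the contraction inequality~\cite[Theorem~4.12]{lt} and (T1) give $\E W\le C\sqrt{nd\,ML}$. Changing one $y_{ml}$ changes $W$ by at most $2$. By the bounded differences inequality, $W\le C\sqrt{(nd+s)ML}$ at level $s$. Now use~\eqref{eq:amgm}.
\end{proof}

The next lemma carries a guarantee from the table to unseen pairs. We use it twice, so we state it abstractly. The rows and columns are independent i.i.d.\ samples from arbitrary spaces. The cells carry conditionally independent marks, with a law that depends only on $(x_m,\lambda_l)$. The subtable $(I,J)$ consists of the rows in $I$, the columns in $J$, and the marks on $I\times J$.

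\begin{lemma}\label{lem:ext}
Let $\cF$ be a class of $\{0,1\}$-valued functions of $(x,\lambda)$, of VC dimension at most $d$ for each fixed $\lambda$ and at most $n$ for each fixed $x$. Let $w(x,\lambda)\in[0,1]$ be any fixed function. Let $p_{I,J}$ be a mixture of $\cF$, obtained from the subtable $(I,J)$ by a fixed rule that ignores the order of rows and columns. Fix $0<\theta\le1$ and $\theta'\ge0$. At level $s$,
\[
P\big(w\,(\Bag[p]-\theta-\theta')_+\big)\le\frac{(1+\theta)^2}{|T|}\sum_{t\in T}Z_t+\frac{C\kappa_s}{\theta},
\]
where
\[
Z_t=\frac4{M_tL_t}\,\E_{I\subseteq[M_t],\,J\subseteq[L_t]}\sum_{I\times J}w\,(p_{I,J}-\theta')_+ .
\]
\end{lemma}

\begin{proof}
Put $\vartheta=\theta+\theta'$.

\emph{Leaving out a row and a column.} Fix the table and $t$, and let $I\subseteq[M_t]$ and $J\subseteq[L_t]$ be random. For $m\le M_t$ and $l\le L_t$ define
\[
p_{ml}=p_{I,J}(x_m,\lambda_l),\qquad q_{ml}=\E(p_{ml}\mid m\notin I,\ l\notin J),\qquad a_{ml}=w_{ml}\,[q_{ml}>\vartheta].
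\]
The weights $a_{ml}$ do not depend on $(I,J)$. Let $a=\sum a_{ml}$. Set $\eps_m=+1$ if $m\notin I$ and $\eps_m=-1$ otherwise, and define $\eps'_l$ from $J$ in the same way. Then
\[
[m\notin I][l\notin J]=[m\in I][l\in J]+\tfrac12(\eps_m+\eps'_l).
\]
No product $\eps_m\eps'_l$ appears, which is why the slice dimensions will suffice. The identity gives
\[
\sum a_{ml}q_{ml}=4\E\sum_{I\times J}a_{ml}p_{ml}+2\sum_l\E\sum_m\eps_ma_{ml}p_{ml}+2\sum_m\E\sum_l\eps'_la_{ml}p_{ml}.
\]
Since $p\le(p-\theta')_++\theta'$, the first term is at most $M_tL_tZ_t+\theta'a$. For the other two, apply (T1) to each column and each row, and then use Cauchy--Schwarz and $a_{ml}^2\le a_{ml}$. Their sum is at most
\[
2c_0\big(\sqrt{dL_t}+\sqrt{nM_t}\big)\sqrt a\le\theta a+2c_0^2(dL_t+nM_t)/\theta .
\]
Subtracting $\vartheta a$, we obtain
\begin{equation}\label{eq:loo}
U_t:=\frac1{M_tL_t}\sum w_{ml}(q_{ml}-\vartheta)_+\le Z_t+C\kappa_0/\theta .
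\end{equation}

\emph{Two martingales.} Let $p_t=\E_{I\subseteq[M_t-1],J\subseteq[L_t-1]}\,p_{I,J}$. Let $\zeta_t\in[0,1]$ be the value of $w(p_t-\vartheta)_+$ at $(x_{M_t},\lambda_{L_t})$.

The subtable $([M_t-1],[L_t-1])$ determines $p_t$ and all earlier $\zeta_{t'}$, and it is independent of $(x_{M_t},\lambda_{L_t})$. So, for increasing $t$, the conditional mean of $\zeta_t$ is $P(w(p_t-\vartheta)_+)$.

Next let $\Sigma_t$ be the $\sigma$-field of events invariant under permutations of the first $M_t$ rows and of the first $L_t$ columns. These fields grow as $t$ decreases. The variable $\zeta_t$ is $\Sigma_{t-1}$-measurable, because $p_t$ ignores the order of the first $M_t-1$ rows and $L_t-1$ columns. The law of the table is invariant under the permutations defining $\Sigma_t$. Hence $\E(\zeta_t\mid\Sigma_t)$ is the average of $\zeta_t$ over them, which is $U_t$.

Applying (T2) once in each direction gives, at level $s$,
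\[
\sum_{t\in T}P\big(w(p_t-\vartheta)_+\big)\le(1+\theta)^2\sum_{t\in T}U_t+4s/\theta .
\]
Divide by $|T|\ge\min(M,L)/2$, insert~\eqref{eq:loo}, and use the convexity of $p\mapsto(p-\vartheta)_+$.
\end{proof}

The last lemma shows that choosing a threshold costs no logarithm. Its proof is a standard symmetrization with an offset term.

\begin{lemma}\label{lem:thr}
On any probability space fix functions $v\in\R$, $b\in\{\pm1\}$ and $w\in[0,1]$, and let $f_\tau=w[\sgn(v-\tau)\ne b]$. Let $P_k$ be the mean over $k$ i.i.d.\ points, or an average of such means. Fix $0<\theta\le1/4$. At level $s$, simultaneously for all $\tau$,
\[
Pf_\tau\le(1+3\theta)P_kf_\tau+\frac{Cs}{\theta k},\qquad P_kf_\tau\le(1+3\theta)Pf_\tau+\frac{Cs}{\theta k}.
\]
\end{lemma}

\begin{proof}
Let $Z=\sup_\tau\{(1-\theta)Pf_\tau-(1+\theta)P_kf_\tau\}$. We show that $\E e^{\theta kZ/2}\le4$, which gives the first inequality. The second has the same proof.

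By convexity we may take $P_k$ to be a single mean over $z_1,\dots,z_k$. Introduce an independent copy of this sample, swap the two copies at random, and apply Cauchy--Schwarz. This gives
\[
\E e^{\theta kZ/2}\le\E e^{\theta Y},\qquad Y=\sup_\tau\sum_i(\eps_i-\theta)f_\tau(z_i).
\]
Fix the $z_i$. Sort those with $b=+1$ by increasing $v$, and those with $b=-1$ by decreasing $v$. The errors of any threshold form an initial segment of each list. So $Y\le Y_++Y_-$, where $Y_\pm\ge0$ are the largest partial sums of $(\eps_i-\theta)w(z_i)$ along the two lists. These two maxima are independent.

Since $\E e^{2\theta(\eps_i-\theta)w(z_i)}\le1$, the maximal inequality for nonnegative supermartingales gives $\Pr(Y_\pm\ge u)\le e^{-2\theta u}$. Hence $\E e^{\theta Y_\pm}\le2$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\min(M,L)=1$, then $\kappa_s\ge1$ and there is nothing to prove. Otherwise let $M,L,N$ now refer to one block. This changes $\kappa_s$ and $\omega_s$ by constant factors. Fix $\theta,\theta'\in(0,1/8]$ and put
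\[
\Delta_s=\theta A+\kappa_s/\theta+\theta'R_\cH+\omega_s/\theta' .
\]
This is affine in $s$, so (T3) applies to it. Fix $h^\circ\in\cH$ with $R(h^\circ)\le R_\cH+\kappa_0$. For $0\le u\le1/4$ let
\[
\phi_u(p)=\min\Big\{1,\frac{(p-u)_+}{1-2u}\Big\}.
\]
This function is $2$-Lipschitz on $[0,1]$, with $\phi_u(0)=0$, $\phi_u(1-p)=1-\phi_u(p)$ and $\phi_u(p)\ge(p-u)_+$.

\emph{Step 1: from revealed cells to a whole subtable.} Fix a nonempty subtable $S$ of the first block. Let $\pi=(1-y\tilde v_S)/2$ be the fraction of voters that disagree with $y$. We claim that, at level $s$,
\begin{equation}\label{eq:inner}
\sum_S\phi_{\theta'}(\pi)\le(1+C\theta')\sum_S[h^\circ\ne y]+\frac{C(nd+s)}{\theta'\rho}.
\end{equation}
If $\rho|S|\le8s$, this is trivial. Otherwise Chernoff's bound gives $k_S\ge\rho|S|/2$, except with probability $e^{-s}$. Condition on the points, all the $y_{ml}$, and such a value of $k_S$. The resample is then i.i.d.\ uniform on $S$.

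Apply Lemma~\ref{lem:ext} with the resample as the rows and with $k_S$ identical dummy columns. Take weight $1$, the class $\{[h\ne y]:h\in\cH\}$, dimensions $(nd,1)$, and parameters $(\theta',0)$. Let $p_{I,J}$ be the error indicator of the empirical risk minimizer on the rows in $I$. Then $\Bag[p]=\pi$.

The minimizer makes no more errors on $I$ than $h^\circ$ does. Hence $Z_t$ is at most the error rate of $h^\circ$ on the first $t$ resampled cells. By the lemma, (T2) and (T3), at level $s$,
\[
\frac1{|S|}\sum_S(\pi-\theta')_+\le\frac{(1+\theta')^3}{|S|}\sum_S[h^\circ\ne y]+\frac{C(nd+s)}{\theta'k_S}.
\]
Multiplying by $|S|/(1-2\theta')$ proves~\eqref{eq:inner}.

\emph{Step 2: removing the noise.} Write $\tilde p=p_{\tilde v_S}$. Considering the cases $y=b$ and $y=-b$ shows that
\begin{equation}\label{eq:ident}
\phi_{\theta'}(\pi)-[b\ne y]=by\,\phi_{\theta'}(\tilde p),\qquad [g\ne y]-[b\ne y]=by\,[g\ne b]
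\end{equation}
for every classifier $g$. By (T4), $\widehat R(h^\circ)\le2R_\cH+C\kappa_s$ at level $s$. So~\eqref{eq:inner} yields
\[
\sum_Sby\,\phi_{\theta'}(\tilde p)\le\sum_Sby\,[h^\circ\ne b]+C\,ML\,\Delta_s .
\]
Since $[h^\circ\ne b]=\phi_{\theta'}(p_{h^\circ})$, Lemma~\ref{lem:noise} with $\cG=\cH$ lets us replace $by$ with $w$ on both sides. Thus for each fixed $S$, at level $s$,
\begin{equation}\label{eq:denoised}
\sum_Sw\,(\tilde p-\theta')_+\le\sum_S\ell_{h^\circ}+C\,ML\,\Delta_s .
\end{equation}

\emph{Step 3: from the table to unseen pairs.} Apply Lemma~\ref{lem:ext} to the first block, where the mark of a cell is $y_{ml}$ if it is revealed and $0$ otherwise. Take $w=|\eta|$, the class $\{[h\ne b]:h\in\cH\}$, and $p_{I,J}=p_{v_{I,J}}$. This rule ignores order because the resampling is symmetric. Also $\Bag[p]=p_v$.

To bound the $Z_t$, multiply~\eqref{eq:denoised} by $4/(M_tL_t)\le64/(ML)$. Then use (T3) to average over $t$, $I$, $J$ and the resampling. Let $\widehat P_t$ be the mean over $[M_t]\times[L_t]$. By convexity of the positive part, and then by (T4) and (T3), at level $s$,
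\[
\frac1{|T|}\sum_tZ_t\le\frac1{|T|}\sum_t\widehat P_t\ell_{h^\circ}+C\Delta_s\le A+C\Delta_s .
\]
With $\vartheta=\theta+\theta'\le1/4$, the lemma now gives $P(w(p_v-\vartheta)_+)\le A+C\Delta_s$.

If $\tau$ is uniform on $[-(1-2\vartheta),1-2\vartheta]$, then $\Pr_\tau(g_\tau\ne b)=\phi_\vartheta(p_v)$ at every point. So some threshold classifier $g^\circ$, determined by the first block, satisfies
\begin{equation}\label{eq:good}
\cE(g^\circ)\le\frac{A+C\Delta_s}{1-2\vartheta}\le A+C\Delta_s
\end{equation}
at level $s$. The last step uses $\theta'A\le\theta'R_\cH$.

\emph{Step 4: choosing the threshold.} Condition on a first block satisfying~\eqref{eq:good}. Let $\widehat P$ and $\widehat R$ refer to the second block, which is independent of the first. All bounds in this step hold at level $s$.

If $N\le8s$, then $\Delta_s\ge1$ and the final bound below is trivial. Otherwise the resample has length at least $N/2$, except with probability $e^{-s}$. Apply Lemma~\ref{lem:thr} to the uniform distribution on the cells, with weight $1$, with $y$ in place of $b$, and with parameter $\theta'$. Since $\hat g$ minimizes the error on the resample,
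\[
\widehat R(\hat g)\le(1+3\theta')^2\widehat R(g^\circ)+C\omega_s/\theta' .
\]
By (T4) and~\eqref{eq:good}, $\widehat R(g^\circ)\le2R_\cH+C\Delta_s$. Hence $\widehat R(\hat g)\le\widehat R(g^\circ)+C\Delta_s$.

The class $\{g_\tau\}$ has VC dimension at most one. So~\eqref{eq:ident} and Lemma~\ref{lem:noise}, with $\phi(p)=p$, give $\widehat P\ell_{\hat g}\le\widehat P\ell_{g^\circ}+C\Delta_s$. By (T4), Lemma~\ref{lem:thr} also applies to $\widehat P$ and the functions $\ell_{g_\tau}$, with $k=\min(M,L)$. It gives
\[
\cE(\hat g)\le(1+3\theta)^2\cE(g^\circ)+C\Delta_s\le A+C\Delta_s .
\]
That is, $R(\hat g)-R_\cH\le C\Delta_s$. The learner uses neither $\theta$ nor $\theta'$. For the desired $s$ we may therefore take
\[
\theta=\frac18\sqrt{\frac{\kappa_s}{A+\kappa_s}},\qquad \theta'=\frac18\sqrt{\frac{\omega_s}{R_\cH+\omega_s}},
\]
which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
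We may assume $\kappa_s\le1$. By~\eqref{eq:ident},
\[
\widehat R(h)-R(h)=(\widehat P-P)\ell_h+\widehat P\big((by-w)[h\ne b]\big)+\big(\widehat R(b)-R(b)\big).
\]
At level $s$, the second term is uniformly $O(\kappa_s)$ by Lemma~\ref{lem:noise}. The third is $O(\sqrt{\kappa_s})$ by (T4), applied to $[b\ne y]$ and to $[b=y]$ with $\theta=\sqrt{\kappa_s}$.

For the first term write $\widehat P-P=(\widehat P_X-P_X)\otimes\widehat P_\Lambda+P_X\otimes(\widehat P_\Lambda-P_\Lambda)$. Move the supremum over $h$ inside the integral over $\lambda$ in the first summand, and inside the integral over $x$ in the second. Symmetrization and (T1) give
\[
\E\sup_h|(\widehat P-P)\ell_h|\le2c_0\big(\sqrt{d/M}+\sqrt{n/L}\big).
\]
Changing one $x_m$ or one $\lambda_l$ moves the supremum by at most $1/M$ or $1/L$. The bounded differences inequality completes the proof.
\end{proof}

\section{A matching lower bound}\label{s:lower}

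\begin{theorem}\label{thm:lower}
Let $d,n,M,L\ge1$, $\rho\in(0,1]$, $0\le a\le r\le1$, $0<\delta\le1/20$ and $s=\log(1/\delta)$. For every learner, possibly randomized and with output $\hat g$ outside $\cH$, there is a distribution with $A\le a$ and $R_\cH\le r$ under which, with probability greater than $\delta$,
\[
R(\hat g)-R_\cH\ge c\min\Big\{1,\ \sqrt{a\kappa_s}+\kappa_s+\sqrt{r\omega_s}+\omega_s\Big\}.
\]
If $\rho>1/2$, the distribution can be taken noiseless, so that it satisfies both assumptions of~\cite{zhang}.
\end{theorem}

The excess risk of an empirical risk minimizer is at most $2\sup_h|R(h)-\widehat R(h)|$. So the case $a=r=\rho=1$ shows that Theorem~\ref{thm:uniform} is sharp as well.

\begin{proof}
Consider six choices of $(k,q,D,B)$:
\[
(M,d,d,a),\quad(M,s,1,a),\quad(L,n,n,a),\quad(L,s,1,a),\quad(N,nd,nd,r),\quad(N,s,1,r).
\]
For each one put
\[
\epsilon=\tfrac18\min\{1,q/k\},\qquad \mu=\max\{B,\epsilon\},\qquad \gamma=\sqrt{\epsilon/\mu}.
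\]
Then $\mu\gamma\ge c\min\{1,\sqrt{Bq/k}+q/k\}$. It therefore suffices to force excess risk $\mu\gamma/64$ in each case, and then take the largest. If $\rho>1/2$, then $\omega_s\le\kappa_s^2/2$ by~\eqref{eq:amgm}, and the last two cases are not needed. Note that either $\gamma=1$, or $\mu=B>0$.

\emph{A testing bound.} In each case the distribution will depend on a uniform $\sigma\in\{\pm1\}^D$. Suppose that flipping one coordinate of $\sigma$ gives two data laws with Hellinger affinity at least $e^{-2k\epsilon/D}$. Le Cam's inequality $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$ shows that any estimate of that coordinate is wrong with probability at least $\frac14e^{-4k\epsilon/D}$.

Let $F$ be the fraction of wrong coordinates. If $D=q$, then $\E F\ge\frac14e^{-1/2}>0.15$, so $\Pr(F\ge1/16)>0.08$. If $D=1$ and $q=s$, then $\Pr(F=1)\ge\sqrt\delta/4$. In both cases
\begin{equation}\label{eq:test}
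\Pr(F\ge1/16)\ge1.1\,\delta .
\end{equation}

\emph{Annotations.} Here $\rho\le1/2$. Let $x=0$ with probability $1-\mu$, and otherwise let $x$ be uniform on the basis vectors $e_i$ of $\R^d$. Let $\lambda$ be uniform on the basis vectors $e_j$ of $\R^n$. When $D=1$, use only the first basis vector of each space. Put $\eta(0,\cdot)=1$ and $\eta(e_i,e_j)=\gamma\sigma_{ij}$.

The matrix $V_{ji}=\sigma_{ij}$ gives the Bayes rule. So $A=0$ and $R_\cH=\mu(1-\gamma)/2\le r$. When $\sigma_{ij}$ is flipped, each cell of type $(e_i,e_j)$ contributes a factor
\[
1-\rho+\rho\sqrt{1-\gamma^2}\ge1-\rho\gamma^2\ge e^{-2\rho\gamma^2}
\]
to the affinity given the points. The expected number of such cells is $ML\mu/D$. By Jensen's inequality the affinity is at least $e^{-2N\epsilon/D}$. Estimate $\sigma_{ij}$ by $\hat g(e_i,e_j)$. The excess risk is at least $\mu\gamma F$, and~\eqref{eq:test} gives the claim for some fixed $\sigma$.

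\emph{Data points.} Let $\lambda=e_1$, and let $Q$ be a large integer. Let $x=0$ with probability $1-\mu$, and otherwise let $x$ be uniform on $\{je_i:i\le D,\ j\le Q\}$. The annotations are $y=y^\star(x)$. Here $y^\star(0)=1$, and the signs $y^\star(je_i)$ are drawn once, independently, with means $\gamma\sigma_i$. For each fixed $y^\star$ the distribution is noiseless, so $A=R_\cH$.

Give the learner all the values $y^\star(x_m)$, from which it can simulate the table. As $Q\to\infty$, the probability that a nonzero data point is repeated tends to zero. So the joint law of $\sigma$ and the data is within $o(1)$, in total variation, of the law in which each observed sign is drawn afresh. For that law the affinity is at least $(1-\mu\gamma^2/D)^M\ge e^{-2M\epsilon/D}$.

Let $f_i=Q^{-1}\sum_j\hat g(je_i,e_1)$, and estimate $\sigma_i$ by $\sgn f_i$. By~\eqref{eq:test}, $F\ge1/16$ with probability at least $1.1\delta-o(1)$.

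Some $h_\sigma\in\cH$ equals $\sigma_i$ at every $(je_i,e_1)$. Given $\sigma$, the data and the learner's randomness, all but at most $M$ of the signs $y^\star(je_i)$ are still independent with means $\gamma\sigma_i$. By Chebyshev's inequality,
\[
R(h_\sigma)=\frac{\mu(1-\gamma)}2+o_P(1),\qquad R(\hat g)\ge\frac\mu D\sum_i\frac{1-\gamma\sigma_if_i}2-o_P(1).
\]
Hence $R(\hat g)-R_\cH\ge\mu\gamma F/2-o_P(1)$. Moreover $R(h_\sigma)\le a$ with probability $1-o(1)$: it is exactly zero if $\gamma=1$, and otherwise $\mu=a>0$.

For large $Q$, the two events $R_\cH\le a$ and $R(\hat g)-R_\cH\ge\mu\gamma/64$ therefore hold together with probability greater than $\delta$. The first depends only on $y^\star$. So some fixed $y^\star$ has the required properties.

\emph{Labels.} Exchange the roles of $x$ and $\lambda$ in the last construction.
\end{proof}

\section{Conclusion}\label{s:concl}

We have determined the minimax excess risk of bilinear infinite-label learning, up to universal constants. The result covers the three sample sizes, the two dimensions, the confidence, the best risk in the class and the approximation error. The resulting requirements are the three separate conditions~\eqref{eq:sizes}.

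The result is statistical. Our learner outputs a thresholded vote rather than a single bilinear classifier, and we make no claim that it is computationally efficient. We have also kept the independence of data points and labels, and the conditional independence of the annotations. Whether a proper learner can attain the same rate, and what the rate becomes when labels are collected depending on the data, are left open.

\end{document}
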